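\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathbb N}\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}
\newcommand{\Bs}{\mathcal B}\newcommand{\Hs}{\mathcal H}
\newcommand{\Xs}{\mathcal X}\newcommand{\Ps}{\mathcal P}
\newcommand{\Bi}{B_{\inf}}\newcommand{\Bc}{B_{\mathrm c}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}

\title{On the Arithmetic Complexity of the Least Bandwidth\\ under a Computable Time-Domain Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boche, B\"ock and M\"onich showed that the bandwidth of a computable bandlimited signal always belongs to the class $\Pi_2$ of the arithmetical hierarchy of real numbers. We determine how far this bound extends when the signal is not given, but has to be designed. The specification is finite energy with respect to a computable time-domain weight $W\ge1$. For scalar signals of one variable, we show that computable signals are dense among the admissible signals of bandwidth at most $\sigma$, for every $\sigma$. Hence, computability costs no bandwidth, the least bandwidths in $[0,\pi]$ are exactly the $\Pi_2$ numbers, and the Beurling--Malliavin multiplier theorem for computable Lipschitz exponents has computable solutions. The proof rests on the ordering theorem of de Branges. For two channels, and for scalar signals of two variables, the bound fails: given any $x\in\Pi_2$ and $y\in\Pi_3$ with $0\le x\le y\le\pi$, we construct a computable weight whose least bandwidth is $x$ among all signals and $y$ among computable signals. We also construct a two-channel weight whose non-zero admissible signals are computed by exactly the oracles of PA degree.
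\end{abstract}

\section{Introduction}

Pulse shapes, windows and interpolation kernels have to meet two competing demands. They should be small in prescribed parts of the time axis, and they should occupy little bandwidth. Usually the first demand is fixed as a specification and the bandwidth is minimized. A solution can be used on digital hardware only if it is a computable signal. We therefore ask how much bandwidth this additional requirement costs.

The actual bandwidth $B(f)$ of a computable signal $f$ need not be a computable number \cite{BM21}. Boche, B\"ock and M\"onich \cite[Theorems 6 and 7]{BBM} determined its arithmetic complexity. The bandwidths of computable signals in the Bernstein space $\Bs^p_\pi$ form the set $\Sigma_1\cap[0,\pi]$. Without any restriction on the time axis, they form the set $\Pi_2\cap[0,\pi]$. These authors associate the higher level with the absence of a Banach space structure in the time domain.

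In this paper, the computable object is the specification. We fix a computable weight $W\ge1$, which is matrix-valued if there are several channels, and call a bandlimited signal admissible if its weighted energy is finite. Let $\Bi(W)$ be the infimum of the bandwidths of non-zero admissible signals, and let $\Bc(W)$ be the same infimum over computable signals. Counting quantifiers gives $\Bi(W)\in\Pi_2$, but only $\Bc(W)\in\Pi_3$. We study three questions.
\begin{enumerate}
\item Is $\Bc(W)=\Bi(W)$? If an optimal signal exists, is there a computable one?
\item Does the bound $\Pi_2$ of \cite{BBM} hold for $\Bc(W)$ as well?
\item Which oracles allow us to approach $\Bi(W)$ for every computable weight?
\end{enumerate}

For one channel, the first two questions have positive answers (Theorems \ref{th:dense} and \ref{th:one}). No smoothness, monotonicity or growth condition is imposed on the weight. We find a computable signal as the unique solution of a computable system of inequalities. The system prescribes one value of a reproducing kernel and leaves the exact bandwidth free, since that number may be uncomputable.

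With a second channel, both answers become negative. The pairs $(\Bi(W),\Bc(W))$ in $[0,\pi]^2$ are then exactly the pairs $x\le y$ with $x\in\Pi_2$ and $y\in\Pi_3$ (Theorem \ref{th:two}). All these pairs also occur for scalar signals of two variables (Theorem \ref{th:plane}). Thus the design problem reaches the third level of the hierarchy, although it takes place in Hilbert spaces of finite-energy signals. The answer to the third question is the class of oracles of PA degree (Theorem \ref{th:oracle}).

Sections \ref{sec:signals} and \ref{sec:comp} contain the preliminaries and the upper bounds. Sections \ref{sec:dense} and \ref{sec:one} treat a single channel. The constructions for two channels and two variables follow in Section \ref{sec:two}, and oracles are considered in Section \ref{sec:oracle}. Section \ref{sec:conclusion} discusses the results and related work.

\section{Bandlimited Signals and Time-Domain Weights}\label{sec:signals}

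A \emph{bandlimited signal} is an entire function $f$ of exponential type. Its bandwidth is its type, $B(f)=\limsup_n|f^{(n)}(0)|^{1/n}$. The Bernstein space $\Bs^2_\sigma$ consists of the signals with $B(f)\le\sigma$ that belong to $L^2(\R)$. For a signal $f=(f_1,\dots,f_d)$ with $d$ channels, we set $B(f)=\max_jB(f_j)$.

\begin{definition}
A \emph{weight} for $d$ channels is a continuous function $W$ from $\R$ to the Hermitian $d\times d$ matrices with $W(t)\ge\mathrm{Id}$. A bandlimited signal $f$ is \emph{admissible} if
\[
\|f\|_W^2:=\int_\R f(t)^{\mathsf H}W(t)f(t)\,dt<\infty .
\]
We write $\Bs^2_\sigma(W)$ for the Hilbert space of admissible signals with $B(f)\le\sigma$. The \emph{least bandwidth} is
\[
\Bi(W):=\inf\{B(f): f\ne0\text{ is admissible}\}\in[0,\infty].
\]
\end{definition}

We use the following classical facts \cite{Koosis,Levin}.
\begin{itemize}
\item[(F1)] If $f\in\Bs^2_\sigma$, then $f'\in\Bs^2_\sigma$, $|f(z)|\le Ce^{\sigma|\Im z|}$ and $|f^{(n)}(0)|\le\sqrt{\sigma/\pi}\,\sigma^n\|f\|_2$. Complex translations and the removal of a zero preserve $\Bs^2_\sigma$. If $f\neq0$, then $B(f)>0$, $f$ has a zero, and $f$ has $O(r)$ zeros in $|z|\le r$.
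\item[(F2)] If $f\ne0$ is bandlimited and bounded on $\R$, then at most $B(f)R/\pi+o(R)$ zeros of $f$ lie within distance $2$ of $[R,2R]$. This follows from Levinson's density theorem \cite[Section III.H]{Koosis}.
\item[(F3)] If $f\ne0$ is bandlimited, then $\log|f(z)|\ge-|z|^{3/2}$ for all sufficiently large $z$ at distance at least $1/4$ from the zeros of $f$ \cite[Section 8.7]{Titchmarsh}.
\item[(F4)] Let $u$ be bounded and holomorphic in a half-plane or strip, and continuous up to the boundary. If the integral of $\log|u|$ against harmonic measure is $-\infty$, then $u=0$.
\end{itemize}

\begin{lemma}\label{lem:product}
Let $h>0$, and let $\Lambda\subset(0,\infty)$ have finitely many points in each bounded interval. If all but finitely many gaps of $\Lambda$ are at least $h$, then some non-zero $F\in\Bs^2_{\pi/h}$ vanishes on $\Lambda$. If $h$ is rational and $\Lambda$ is a recursive set of integers, then $F$ can be chosen with a computable sequence of Taylor coefficients.
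\end{lemma}
\begin{proof}
For $n\ge1$, let $\mu_n$ be the least point of $\Lambda$ in $[nh,(n+1)h)$, or $nh$ if there is none. The product $P(z)=\prod_n(1-z^2/\mu_n^2)$ satisfies $|P(z)|\le e^{\pi|z|/h}$ and vanishes at all but finitely many points of $\Lambda$.

Let $t/h\in[m,m+1)$ with $m\ge1$. Replacing $\mu_n$ by $nh$ for $n<m$, and by $(n+1)h$ for $n>m$, does not decrease the modulus of any factor. The product formula for the sine gives
\[
|P(t)|\le3\prod_{n\ne m,m+1}\Big|1-\frac{t^2}{n^2h^2}\Big|=O(t).
\]
Choose a polynomial $p\ne0$ that vanishes at the remaining points of $\Lambda$, and set $F=pP/\prod_{n=1}^{\deg p+2}(z+\mu_n)$. Then $F$ vanishes on $\Lambda$ and is $O(1/|t|)$ on $\R$. Under the additional assumptions, $(\mu_n)$ is computable, $p$ can be taken rational, and the product converges effectively because $\mu_n\ge nh$.
\end{proof}

\section{Preliminaries on Computability and the Arithmetical Hierarchy}\label{sec:comp}

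We use the standard notions of computable analysis \cite{PR,Weihrauch}. A weight is \emph{computable} if its entries are computable continuous functions on $\R$. As in \cite{BBM}, a bandlimited signal is \emph{computable} if its Taylor coefficients form a computable sequence. Such a signal can be evaluated effectively on $\C$ \cite[Theorem 1]{BBM}, so its translates by computable complex numbers are computable as well. We fix a standard enumeration $(\varphi_e)$ of the partial recursive functions, and write $U_e$ for the domain of $\varphi_e$.

\begin{definition}
For a computable weight $W$, we set
\[
\Bc(W):=\inf\{B(f): f\ne0\text{ is admissible and computable}\}.
\]
\end{definition}

A real number belongs to $\Pi_n$ if it equals $\inf_{m_1}\sup_{m_2}\inf_{m_3}\cdots r_{m_1,\dots,m_n}$ for a computable family of rational numbers. The class $\Sigma_n$ is defined in the same way, starting with a supremum. We need the following results of Zheng and Weihrauch \cite{ZW}.
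\begin{itemize}
\item The hierarchy is strict, and $x\in\Pi_n$ holds if and only if $\{r\in\Q:r>x\}$ is a $\Sigma^0_n$ set.
\item A bounded $\inf\sup$ description can be converted uniformly into the upper limit of a computable rational sequence; see also \cite[Lemma 2]{BBM}. Likewise, a $\sup\inf$ description can be converted into a lower limit.
\end{itemize}
In particular, $\Pi_n$ is invariant under multiplication by positive computable numbers.

For computable $C,q>0$, let $\Xs(C,q)$ be the set of entire functions with $|f^{(n)}(0)|\le Cq^n$ for all $n$, with values in $\C$ or $\C^d$. Through the Taylor coefficients, this set is a computably compact product of closed balls. Function values, difference quotients and integrals over bounded intervals depend computably on $f\in\Xs(C,q)$. A subset is \emph{effectively closed} if it is defined by inequalities $\Gamma_j(f)\le0$, $j\in\N$, where $(\Gamma_j)$ is a computable sequence of computable real-valued functions. The next lemma is standard.

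\begin{lemma}\label{lem:compact}
The emptiness of an effectively closed subset of $\Xs(C,q)$ is semi-decidable, uniformly in its description. If the subset has exactly one element, this element is computable.
\end{lemma}
\begin{proof}
By compactness, the subset is empty if and only if $\min_f\max_{j\le J}\Gamma_j(f)>0$ for some $J$. These minima are uniformly computable. To approximate the $n$-th coefficient of a unique element within $\epsilon$, search for a Gaussian rational $r$ such that the additional condition $|f^{(n)}(0)-r|\ge\epsilon$ makes the subset empty.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $W$ be a computable weight for any number of channels. Whenever the respective number is finite, we have $\Bi(W)\in\Pi_2$ and $\Bc(W)\in\Pi_3$. If the infimum $\Bi(W)$ is attained, it is positive and belongs to $\Sigma_1$.
\end{lemma}
\begin{proof}
For rational $q>0$ and integers $j\ge0$, $N\ge1$, consider the effectively closed set
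\[
\Ps(q,j,N)=\Big\{f\in\Xs(1,q): |f^{(j)}(0)|\ge\tfrac1N,\ \int_{-T}^Tf^{\mathsf H}Wf\le1\text{ for all }T\in\N\Big\}.
\]
Its elements are non-zero admissible signals of bandwidth at most $q$. By (F1), every such signal has a rational multiple in some $\Ps(q,j,N)$.

Hence, $\Bi(W)<r$ holds if and only if some $\Ps(q,j,N)$ with $q<r$ is non-empty. This is a $\Sigma^0_2$ statement by Lemma \ref{lem:compact}. Similarly, $\Bc(W)<r$ holds if and only if there are $q<r$, $j$, $N$ and a program that describes an element of $\Ps(q,j,N)$. Describing such an element is a $\Pi^0_2$ property of the program, so the statement is $\Sigma^0_3$.

Finally, let $f$ attain $x=\Bi(W)$. Then $x>0$. Scale $f$ so that $\|f\|_W\le1$ and $|f^{(n)}(0)|\le x^n$ for all $n$, and fix $j,N$ with $|f^{(j)}(0)|\ge1/N$. Now $\Ps(q,j,N)$ is empty if and only if $q<x$. Thus the rational numbers below $x$ are recursively enumerable.
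\end{proof}

\section{Computable Signals with a Single Channel}\label{sec:dense}

In this section, $W$ is a computable scalar weight. We write $F^*(z)=\overline{F(\bar z)}$.

A \emph{de Branges space} is a non-zero Hilbert space $\Hs$ of entire functions with three properties. Evaluation at non-real points is continuous. The map $F\mapsto F^*$ preserves $\Hs$ and its norm. If $F\in\Hs$ vanishes at a non-real point $w$, then $F(z)(z-\bar w)/(z-w)$ belongs to $\Hs$ and has the same norm as $F$. We use three results from \cite{deBranges}.
\begin{itemize}
\item[(B1)] (Theorems 19, 21 and 23.) The de Branges spaces are exactly the spaces
\[
\Hs(E)=\{F\text{ entire}:F/E,\ F^*/E\in H^2(\C_+)\},\qquad\|F\|=\|F/E\|_{2},
\]
where $E$ is entire and $|E(\bar z)|<|E(z)|$ in the upper half-plane $\C_+$. The reproducing kernel is
\begin{equation}\label{eq:kernelE}
K(z,w)=\frac{E(z)E^*(\bar w)-E^*(z)E(\bar w)}{2\pi i(\bar w-z)} .
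\end{equation}
\item[(B2)] (Theorem 29.) The closure $\Hs^0$ of $\{F\in\Hs:zF\in\Hs\}$ has codimension at most one in $\Hs$.
\item[(B3)] (Theorem 35, the ordering theorem.) Let $\Hs(E_1)$ and $\Hs(E_2)$ be contained isometrically in the same space $L^2(\mu)$. Suppose that $E_1/E_2$ has no real zeros or poles and is of bounded type in $\C_+$, that is, a quotient of bounded holomorphic functions. Then one of the two spaces contains the other.
\end{itemize}

Call a space of admissible signals a \emph{$W$-space} if it is a de Branges space in the norm $\|\cdot\|_W$ and its elements have no common real zero. If $\Hs(E)$ is a $W$-space, then $E$ has no real zero by \eqref{eq:kernelE}. Moreover, for any non-zero element $F$, both $F$ and $F/E$ are of bounded type, and hence so is $E$. Therefore, (B3) shows that \emph{any two $W$-spaces are nested}.

Fix a rational number $c\in(0,e^{2\pi})$. With an entire function $k$ we associate
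\[
E_k(z)=-i\sqrt{\pi/c}\,(z+i)k(z),
\]
and we let $K_k$ be the expression \eqref{eq:kernelE} formed with $E_k$. It is entire in $(z,\bar w)$ and Hermitian. If $k(i)=c$, substitution gives $K_k(\cdot,i)=k$.

Every de Branges space whose kernel satisfies $K(i,i)=c$ has $K=K_k$ with $k=K(\cdot,i)$. To see this, put $\theta=E^*(i)/E(i)$ and replace $E$ by a unimodular multiple of $(E-\bar\theta E^*)/\sqrt{1-|\theta|^2}$. This leaves the kernel unchanged and achieves $E(-i)=0$ and $E(i)>0$. Evaluating \eqref{eq:kernelE} at $w=i$ then gives $E=E_k$.

We now state the system of inequalities. For integers $\rho\ge2$, define the computable positive numbers
\[
M_\rho=e^{\pi(\rho+3)},\qquad m_\rho=\frac{2\pi(\rho+1)-\log c}{\log2},\qquad
\ell_\rho=\frac{M_\rho^{-4}(c\rho^{-m_\rho})^6}{c+M_\rho^2\int_{-\rho-1}^{\rho+1}W}.
\]
For a finite list $\alpha=((\alpha_j,w_j))_j$ of pairs of Gaussian rationals, put
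\[
F_\alpha=\sum_j\alpha_jK_k(\cdot,w_j),\qquad
N_\alpha=\sum_{j,l}\alpha_j\bar\alpha_lK_k(w_l,w_j),\qquad
G_\alpha(z)=\frac{k(i)F_\alpha(z)-F_\alpha(i)k(z)}{c\,(z-i)} .
\]
Let $\mathcal S_c$ be the set of all $k\in\Xs(\sqrt c,\pi)$ with the following properties.
\begin{itemize}
\item[(a)] We have $k(i)=c$, and $K_k(w,w)\ge\ell_\rho$ for all $\rho\ge2$ and $|w-i|\le\rho/2$.
\item[(b)] For all $\alpha$ and all integers $T\ge1$, we have $\int_{-T}^T|F_\alpha|^2W\le N_\alpha$.
\item[(c)] For all $\alpha$, all lists $\beta=((\beta_l,v_l))_l$ and all integers $T\ge1$, we have
\[
\Big|\sum_l\bar\beta_lG_\alpha(v_l)\Big|^2\le N_\beta\Big(\int_{-T}^T|G_\alpha|^2W+\frac{N_\alpha}{T^2}\Big).
\]
\end{itemize}
In (a), it suffices to consider Gaussian rationals $w$. Hence, $\mathcal S_c$ is effectively closed.

Condition (b) says that the weighted norm is at most the norm defined by $K_k$. The reverse inequality need not survive limits, because energy can escape to infinity. Condition (c) asks for it only after division by $z-i$, which controls the tails.

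\begin{lemma}\label{lem:exist}
Let $0<\sigma\le\pi$ and $\kappa=\sup\{|f(i)|^2:f\in\Bs^2_\sigma(W),\ \|f\|_W\le1\}$. For every rational $c\in(0,\kappa)$, the set $\mathcal S_c$ contains a function $k$ with $B(k)\le\sigma$.
\end{lemma}
\begin{proof}
By (F1), we have $\kappa\le e^{2\pi}$. For integers $R\ge1$, equip $\Bs^2_\pi$ with the equivalent norm $\|\cdot\|_R$ given by the weight $\min(W,R)$. For $0<s\le\pi$, the subspace $\Bs^2_s$ is a de Branges space in this norm.

The subspace $\Bs^2_s$ is the closure of the union of its predecessors and, for $s<\pi$, the intersection of its successors. Thus the orthogonal projections onto these subspaces depend strongly continuously on $s$. The value at $(i,i)$ of their reproducing kernels is therefore continuous in $s$. It is $0$ for $s=0$ and at least $\kappa$ for $s=\sigma$. Choose $s_R\le\sigma$ at which it equals $c$, and let $k_R\in\Bs^2_{s_R}$ represent evaluation at $i$. Then the kernel of this space is $K_{k_R}$, and $\|k_R\|_R^2=k_R(i)=c$. By (F1),
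\begin{equation}\label{eq:coeff}
|k_R^{(n)}(0)|\le\sqrt c\,\sigma^n,\qquad|k_R(z)|\le e^{\pi(|z|+1)} .
\end{equation}

We verify (a) for $k_R$. Let $z_1,\dots,z_m$ be the zeros of $k_R$ in $|z-i|<\rho$. Jensen's formula on the circle $|z-i|=2\rho$ gives $m\le m_\rho$. The function $g=k_R/\prod_j(z-z_j)$ belongs to $\Bs^2_{s_R}$ and satisfies $|g(i)|\ge c\rho^{-m_\rho}$. For $|z-i|\ge\rho+1$ we have $|g|\le|k_R|$. The maximum principle then gives $|g|\le M_\rho$ for $|z-i|\le\rho+1$. Consequently,
\[
\|g\|_R^2\le c+M_\rho^2\int_{-\rho-1}^{\rho+1}W .
\]
The function $\log(M_\rho/|g|)$ is non-negative and harmonic in $|z-i|<\rho$. By Harnack's inequality, $|g(w)|\ge M_\rho^{-2}|g(i)|^3$ for $|w-i|\le\rho/2$. Hence, $K_{k_R}(w,w)\ge|g(w)|^2/\|g\|_R^2\ge\ell_\rho$.

Since $N_\alpha=\|F_\alpha\|_R^2$, a given instance of (b) holds as soon as $R\ge\max_{[-T,T]}W$.

For (c), note that $(z-i)G_\alpha$ is the orthogonal projection of $F_\alpha$ onto the functions that vanish at $i$. Therefore,
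\[
\|G_\alpha\|_R^2\le\int_{-T}^T|G_\alpha|^2W+\frac{N_\alpha}{T^2}.
\]
The sum in (c) is the inner product of $G_\alpha$ and $F_\beta$, so (c) follows from the Cauchy--Schwarz inequality.

Every defining inequality of $\mathcal S_c$ thus holds for $k_R$ when $R$ is large. Any accumulation point $k$ of $(k_R)$ in $\Xs(\sqrt c,\pi)$ lies in $\mathcal S_c$, and $B(k)\le\sigma$ by \eqref{eq:coeff}.
\end{proof}

\begin{lemma}\label{lem:unique}
The set $\mathcal S_c$ has at most one element $k$, and this element satisfies $\|k\|_W^2\le c$.
\end{lemma}
\begin{proof}
Let $k\in\mathcal S_c$. For $w\in\C_+$, we have $|E_k(w)|^2-|E_k(\bar w)|^2=4\pi K_k(w,w)\Im w$. By (a), the space $\Hs=\Hs(E_k)$ is therefore defined. Moreover, $E_k$ has no real zero, since $K_k(t,t)>0$ for real $t$.

The functions $F_\alpha$ are dense in $\Hs$, and $N_\alpha=\|F_\alpha\|_\Hs^2$. By (b) and Fatou's lemma,
\begin{equation}\label{eq:contract}
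\|F\|_W\le\|F\|_\Hs\qquad(F\in\Hs).
\end{equation}
In particular, $\|k\|_W^2\le c$. Since $|F(z)|^2\le\|F\|_\Hs^2K_k(z,z)$, all elements of $\Hs$ have exponential type, so they are admissible signals.

The operator $F\mapsto(F-F(i)k/c)/(z-i)$ is bounded on $\Hs$. Its range is $\{G\in\Hs:zG\in\Hs\}$, and it maps $F_\alpha$ to $G_\alpha$. Hence, the functions $G_\alpha$ are dense in $\Hs^0$. Letting $T\to\infty$ in (c) and taking the supremum over $\beta$ gives $\|G_\alpha\|_\Hs\le\|G_\alpha\|_W$. Together with \eqref{eq:contract}, this shows that the non-negative form
\[
Q(F)=\|F\|_\Hs^2-\|F\|_W^2
\]
vanishes on $\Hs^0$.

We claim that $\Hs$ and $\Hs^0$ are $W$-spaces. The space $\Hs^0$ is complete in $\|\cdot\|_W$. By (B2), so is $\Hs$, and the two norms on $\Hs$ are equivalent by the open mapping theorem. The operations in the definition of a de Branges space preserve $|F|$ on $\R$. This proves the claim for $\Hs$.

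The subspace $\Hs^0$ is invariant under $F\mapsto F^*$. If $F\in\Hs$ vanishes at $w\in\C$, then $F/(z-w)\in\Hs$; for real $w$, this uses $E_k(w)\ne0$. Since $zF/(z-w)\in\Hs$ as well, we get $F/(z-w)\in\Hs^0$. The identity
\[
F\,\frac{z-\bar w}{z-w}=F+(w-\bar w)\frac F{z-w}
\]
now gives the remaining axiom for $\Hs^0$. For real $t$, the function $K_k(\cdot,t)$ does not vanish at $t$, but has a zero by (F1). Removing this zero produces an element of $\Hs^0$ that does not vanish at $t$. The claim follows.

Now let $k_1,k_2\in\mathcal S_c$, with spaces $\Hs_j$, norms $\|\cdot\|_{\Hs_j}$ and forms $Q_j$. Since $W$-spaces are nested, we may assume $\Hs_1\subseteq\Hs_2$. There are two cases.
\begin{itemize}
\item If $\Hs_1\subseteq\Hs_2^0$, then $\|F\|_{\Hs_2}=\|F\|_W\le\|F\|_{\Hs_1}$ on $\Hs_1$.
\item Otherwise, $\Hs_2^0\subsetneq\Hs_1$, again because $W$-spaces are nested. By (B2), $\Hs_1=\Hs_2$ as sets. The norms are equivalent, so $\Hs_1^0=\Hs_2^0$. Both forms $Q_j$ descend to the one-dimensional quotient by this subspace. After exchanging the indices if necessary, we have $Q_2\le Q_1$.
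\end{itemize}
In both cases, $\|k_1\|_{\Hs_2}^2\le\|k_1\|_{\Hs_1}^2=c$. Since $k_2$ represents evaluation at $i$ in $\Hs_2$,
\[
\|k_1-k_2\|_{\Hs_2}^2=\|k_1\|_{\Hs_2}^2-2k_1(i)+c\le0 .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:dense}
Let $W$ be a computable weight for one channel, and let $\sigma>0$ be any real number. Then the computable signals in $\Bs^2_\sigma(W)$ are dense in $\Bs^2_\sigma(W)$. Hence, $\Bc(W)=\Bi(W)$, and if this infimum is attained, it is attained by a computable signal.
\end{theorem}
\begin{proof}
After a rational rescaling of time, we may assume $\sigma\le\pi$. Let $L_w\in\Bs^2_\sigma(W)$ represent evaluation at $w$, so that $\kappa=\|L_i\|_W^2$. Suppose that $\kappa>0$, and let $c\in(0,\kappa)$ be rational. By Lemmas \ref{lem:exist} and \ref{lem:unique}, we have $\mathcal S_c=\{k\}$ with $k\in\Bs^2_\sigma(W)$. By Lemma \ref{lem:compact}, $k$ is computable. Furthermore,
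\[
\|k-L_i\|_W^2=\|k\|_W^2-2c+\kappa\le\kappa-c .
\]
Thus $L_i$ lies in the closure of the computable signals. This is also true if $\kappa=0$.

Applying the argument to $W(\cdot+r)$ shows that the closure contains $L_{r+i}$ for every $r\in\Q$. The closure is a linear subspace, and a signal orthogonal to it vanishes on $\Q+i$. Such a signal is zero.
\end{proof}

The multiplier theorem of Beurling and Malliavin \cite{BeMa} states the following. If $\omega\ge0$ is Lipschitz continuous and $\int\omega(t)/(1+t^2)\,dt<\infty$, then for every $\sigma>0$ there is a signal $f\ne0$ with $B(f)\le\sigma$ and $|f|\le e^{-\omega}$ on $\R$.

\begin{corollary}
If $\omega$ is also computable, then $f$ can be chosen computable. The integral need not be a computable number.
\end{corollary}
\begin{proof}
Apply the multiplier theorem to $2\omega$ and $\sigma/2$, and multiply by $\sin(\sigma z/2)/z$. This shows that $\Bs^2_\sigma(e^{4\omega})\ne\{0\}$. By Theorem \ref{th:dense}, this space contains a computable $g\ne0$. Let $C\ge1$ bound $|g|$ and $|g'|$ on $\R$, and let $L$ be a Lipschitz constant of $\omega$.

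If $|g(t)|\ge e^{-\omega(t)}$, then $|g|\ge e^{-\omega(t)}/2$ on an interval of length $e^{-\omega(t)}/(2C)$ next to $t$. This interval contributes at least $e^{\omega(t)-4L}/(8C)$ to the weighted energy. Thus $\omega$ is bounded on the set of such $t$. It follows that $|g|e^\omega$ is bounded, and a rational multiple of $g$ has the required properties.
\end{proof}

\section{Structural Properties of the Least Bandwidth}\label{sec:one}

For one channel, both classes found in \cite{BBM} reappear. Here they are distinguished by whether an optimal signal is required to exist.

\begin{theorem}\label{th:one}
Consider computable weights for one channel.
\begin{enumerate}
\item If $\Bi(W)<\infty$, then $\Bc(W)=\Bi(W)\in\Pi_2$. If the infimum is attained, it is a positive element of $\Sigma_1$.
\item For every $x\in\Pi_2\cap[0,\pi]$ there is a weight with $\Bc(W)=\Bi(W)=x$. If $x\in\Sigma_1$ and $x>0$, the weight can be chosen such that the infimum is attained.
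\end{enumerate}
\end{theorem}
\begin{proof}
The first statement follows from Lemma \ref{lem:upper} and Theorem \ref{th:dense}.

For the second, choose a computable sequence of rationals $q_m\in(0,1]$ with $\limsup_mq_m=x/\pi$. If $0<x\in\Sigma_1$, choose it non-decreasing. Define
\[
\Lambda=\bigcup_{m\ge1}\{4^m+j/q_m:j\in\N,\ 0\le j\le q_m4^m\},\qquad
W(t)=1+\frac1{\dist(t,\Lambda)^2+e^{-t^2}} .
\]
This weight is computable, and all gaps of $\Lambda$ are at least $1$.

Let $\sigma>x$, or let $\sigma=x$ in the non-decreasing case. All but finitely many gaps are at least $\pi/\sigma$. Lemma \ref{lem:product} gives a non-zero $F\in\Bs^2_\sigma$ that vanishes on $\Lambda$. Hardy's inequality on the components of $\R\setminus\Lambda$ yields $\|F\|_W^2\le\|F\|_2^2+4\|F'\|_2^2<\infty$.

Conversely, let $f\neq0$ be admissible. For $\lambda\in\Lambda$, put $\delta=e^{-(\lambda-1)^2/2}$. On $[\lambda-\delta,\lambda+\delta]$ we have $W\ge1/(2\delta^2)$, so $|f|\le\sqrt\delta\,\|f\|_W$ at some point of this interval. Since $f'$ is bounded, we obtain $|f(\lambda)|=O(e^{-\lambda^2/5})$. By (F3), $f$ has a zero within distance $1/4$ of every sufficiently large $\lambda\in\Lambda$. These zeros are distinct, so (F2) gives
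\[
q_m4^m\le B(f)4^m/\pi+o(4^m).
\]
Hence, $B(f)\ge x$.
\end{proof}

\section{Two Channels and Two Variables}\label{sec:two}

We first construct a recursively enumerable set on which computable signals can vanish only at a prescribed cost in bandwidth. We then encode this set in a computable weight. Let $J_m=\N\cap[4^m,2\cdot4^m)$, and for $S\subseteq\N$ put
\[
D(S)=\limsup_{m\to\infty}4^{-m}|S\cap J_m| .
\]

\begin{lemma}\label{lem:set}
Let $x\in\Pi_2$, $y\in\Pi_3$ and $0\le x\le y\le\pi$. There is a recursively enumerable set $A$ of positive integers with the following properties.
\begin{enumerate}
\item We have $D(A)\ge x/\pi$, and $D(\N\setminus U)\ge y/\pi$ for every recursively enumerable set $U$ disjoint from $A$.
\item For every $\epsilon>0$, some non-zero signal in $\Bs^2_{x+\epsilon}$ vanishes on $A$, and so does some non-zero computable signal in $\Bs^2_{y+\epsilon}$.
\end{enumerate}
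\end{lemma}
\begin{proof}
For $n=\sum_jb_j2^j$ with binary digits $b_j$, let $v(n)=\sum_jb_j2^{-j-1}$ be the van der Corput sequence. Put $P(q)=\{n\in\N:v(n)<q\}$. On $J_m$, the map $v$ takes each odd multiple of $2^{-2m-1}$ in $(0,1)$ exactly once. Hence,
\begin{equation}\label{eq:count}
\big||P(q)\cap J_m|-q4^m\big|\le1\qquad(0\le q\le1).
\end{equation}
If $q=a/2^l\in(0,1]$, then $P(q)$ consists of $a$ residue classes modulo $2^l$. The product of the functions $\sin(\pi(z-r)/2^l)$ over these residues $r$ is computable, is bounded on $\R$, has bandwidth $\pi q$, and vanishes on $P(q)$.

Call a set $S\subseteq\bigcup_mJ_m$ \emph{sparse} if $|S\cap J_m|\le1$ for all large $m$. Lemma \ref{lem:product} applies to a sparse set with arbitrarily large $h$. Multiplying the two signals, we obtain the following.
\begin{quote}
$(*)$ For dyadic $q\in(0,1]$, sparse $S$ and $\eta>0$, some non-zero signal in $\Bs^2_{\pi q+\eta}$ vanishes on $P(q)\cup S$. If $S$ is recursive, it can be chosen computable.
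\end{quote}

\emph{Construction.} Choose computable families of rationals $q_m,r_{e,s}\in[0,1]$ with
\[
\frac x\pi=\limsup_mq_m,\qquad\frac y\pi=\inf_e\liminf_sr_{e,s}.
\]
Replacing $r_{e,s}$ by $\min_{e'\le e}r_{e',s}$, we may assume that it is non-increasing in $e$. Let $A_1=\bigcup_m(P(q_m)\cap J_m)$.

Assign the blocks $J_m$ recursively to the indices $e\in\N$ so that every index owns infinitely many blocks. We enumerate a set $A_2$ in stages. At stage $s$, every index $e\le s$ that has not yet acted looks for a block $J_m$ of its own with $m\le s$, and for a number $n\in J_m$ that has entered $U_e$ within $s$ steps and satisfies
\begin{equation}\label{eq:permit}
v(n)<\min_{m\le s'\le s}r_{e,s'} .
\end{equation}
If there is such a number, then $e$ acts by putting the least one into $A_2$. Each index acts at most once, so $A_2$ is sparse. Set $A=A_1\cup A_2$.

\emph{First statement.} By \eqref{eq:count}, $D(A)\ge D(A_1)=x/\pi$. Suppose that $U_e\cap A=\emptyset$. Then $e$ never acts. For every block $J_m$ owned by $e$, the set $U_e$ is therefore disjoint from $P(\inf_{s\ge m}r_{e,s})\cap J_m$. By \eqref{eq:count},
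\[
D(\N\setminus U_e)\ge\liminf_sr_{e,s}\ge y/\pi .
\]

\emph{Second statement.} If $x=\pi$ or $y=\pi$, the corresponding assertion follows from $(*)$ with $P(1)=\N$. For dyadic $q\in(x/\pi,1]$, the set $A_1\setminus P(q)$ is finite. Thus $A\setminus P(q)$ is sparse, and $(*)$ gives the assertion for $x$.

Now let $q\in(y/\pi,1]$ be dyadic. Fix $e_0$ with $\liminf_sr_{e_0,s}<q$. Then
\[
s(m)=\min\{s\ge m:r_{e_0,s}<q\}
\]
is a total recursive function. If an index $e\ge e_0$ enumerates $n\in J_m$ at a stage $s\ge s(m)$, then \eqref{eq:permit} gives
\[
v(n)<r_{e,s(m)}\le r_{e_0,s(m)}<q .
\]
Let $S$ consist of the following numbers:
\begin{itemize}
\item the finitely many elements of $A_1\setminus P(q)$;
\item the finitely many numbers enumerated by indices $e<e_0$;
\item for each $m$, the element of $J_m$ that enters $A_2$ before stage $s(m)$, if there is one.
\end{itemize}
Then $S$ is recursive and sparse, and $A\subseteq P(q)\cup S$. The assertion for $y$ follows from $(*)$.
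\end{proof}

\begin{lemma}\label{lem:encode}
Let $A$ be a recursively enumerable set of positive rationals with finitely many points in each bounded interval. There is a computable two-channel weight $W_A$ such that $f\mapsto F=f_1(\cdot+i)$ is a bijection from the admissible signals onto the finite-energy bandlimited signals that vanish on $A$. It satisfies $B(f)=B(F)$, and $f$ is computable from an oracle if and only if $F$ is.
\end{lemma}
\begin{proof}
Enumerate $A$ without repetitions, with at most one element $\lambda_s$ appearing at stage $s\ge1$. Summing over the stages at which an element appears, define
\[
\gamma(z)=\sum_s\frac{2^{-s}}{z-\lambda_s-i}.
\]
This function is meromorphic, and its poles are exactly the points of $A+i$. It is bounded by $1$ in the closed lower half-plane. Its restriction to $\R$ and its Taylor coefficients at $0$ are computable, because the series converges effectively. Define $W_A$ by
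\begin{equation}\label{eq:WA}
\xi^{\mathsf H}W_A(t)\xi=|\xi_1|^2+|\xi_2|^2+e^{2|t|}\,|\xi_2-\gamma(t)\xi_1|^2\qquad(\xi\in\C^2).
\end{equation}

Let $f\in\Bs^2_\sigma(W_A)$. The function $u(z)=e^{-i\sigma z}(f_2(z)-\gamma(z)f_1(z))$ is bounded and holomorphic in the lower half-plane. On $\R$, we have $\log|u(t)|\le|u(t)|^2e^{2|t|}-|t|$, and the first term on the right is integrable. Hence, $\int\log|u(t)|/(1+t^2)\,dt=-\infty$. By (F4), $f_2=\gamma f_1$. Since $f_2$ is entire, $f_1$ vanishes on $A+i$.

Conversely, let $f_1\in\Bs^2_\sigma$ vanish on $A+i$. Each function $f_1/(z-\lambda_s-i)$ lies in $\Bs^2_\sigma$ and has norm at most $\|f_1\|_2$. Therefore, $\gamma f_1\in\Bs^2_\sigma$, and $(f_1,\gamma f_1)$ is admissible. This proves the assertions about the bijection and the bandwidth. The Taylor coefficients of $\gamma f_1$ can be computed from those of $f_1$, which proves the last assertion.
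\end{proof}

The weight \eqref{eq:WA} asks the second channel to track the first after multiplication by a known time-varying gain $\gamma$. The gain is computable on the time axis, although its set of poles may be undecidable.

\begin{theorem}\label{th:two}
Consider computable weights for two channels.
\begin{enumerate}
\item If $\Bc(W)<\infty$, then $\Bi(W)\in\Pi_2$, $\Bc(W)\in\Pi_3$ and $\Bi(W)\le\Bc(W)$.
\item If $x\in\Pi_2$, $y\in\Pi_3$ and $0\le x\le y\le\pi$, then there is a weight with $\Bi(W)=x$ and $\Bc(W)=y$.
\end{enumerate}
Hence, the values of $\Bc(W)$ in $[0,\pi]$ form the set $\Pi_3\cap[0,\pi]$, even if only weights with $\Bi(W)=0$ are considered.
\end{theorem}
\begin{proof}
The first statement follows from Lemma \ref{lem:upper}. For the second, take $A$ from Lemma \ref{lem:set} and $W=W_A$ from Lemma \ref{lem:encode}. The second part of Lemma \ref{lem:set} gives $\Bi(W)\le x$ and $\Bc(W)\le y$.

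Let $F\ne0$ be a finite-energy bandlimited signal that vanishes on $A$. By (F2), $B(F)\ge\pi D(A)\ge x$. If $F$ is computable, then $U=\{n\in\N:F(n)\ne0\}$ is recursively enumerable and disjoint from $A$. Again by (F2), $B(F)\ge\pi D(\N\setminus U)\ge y$.
\end{proof}

A matrix-valued weight is not needed if the signal has a second variable. For $f\in L^2(\R^2)$ with compactly supported Fourier transform, let $B(f)$ be the least $\sigma$ such that the support lies in $[-\sigma,\sigma]^2$. We identify $f$ with its entire extension and call it computable if its Taylor coefficients form a computable double sequence. For a scalar weight $W\ge1$ on $\R^2$, the numbers $\Bi(W)$ and $\Bc(W)$ are defined as before.

\begin{theorem}\label{th:plane}
If $x\in\Pi_2$, $y\in\Pi_3$ and $0\le x\le y\le\pi$, then there is a computable scalar weight $W$ on $\R^2$ with $\Bi(W)=x$ and $\Bc(W)=y$.
\end{theorem}
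\begin{proof}
Take $A$ from Lemma \ref{lem:set} for the pair $(x/2,y/2)$, and enumerate it as in Lemma \ref{lem:encode}. Define
\[
\gamma(z)=\sum_s\frac{2^{-s}}{(z-\lambda_s)^2+1},\qquad\delta(t)=\exp(-e^{t^2}),\qquad
W(t,u)=1+\frac1{(u-\gamma(t))^2+\delta(t)^2}.
\]
The function $\gamma$ is real and computable on $\R$, so $W$ is a computable weight.

Let $F\in\Bs^2_\sigma$ be non-zero and vanish on $A$. Put $G(z)=F(z+i)F(z-i)$. As in Lemma \ref{lem:encode}, both $G$ and $\gamma G$ belong to $\Bs^2_{2\sigma}$. For rational $\epsilon>0$, the signal
\[
f(z,w)=(w-\gamma(z))\,G(z)\,\frac{\sin^2(\epsilon w)}{w^2}
\]
is non-zero and admissible, and $B(f)\le\max(2\sigma,2\epsilon)$. It is computable if $F$ is. Thus $\Bi(W)\le x$ and $\Bc(W)\le y$.

Conversely, let $f\ne0$ be admissible, and put $g(z)=f(z,\gamma(z))$. Let $C$ bound $|\partial_wf|$ on $\R^2$. For $|u-\gamma(t)|\le\delta(t)$, we have $|g(t)|\le|f(t,u)|+C\delta(t)$ and $W(t,u)\ge1/(2\delta(t)^2)$. Averaging over these $u$ and integrating over $t$ gives
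\[
\int_\R\frac{|g(t)|^2}{\delta(t)}\,dt\le2\|f\|_W^2+2C^2\int_\R\delta(t)\,dt<\infty .
\]
In the strip $0\le\Im z\le1/2$ we have $|\gamma|\le4$, so $g$ is bounded and holomorphic there. The harmonic measure of this strip on $\R$ is comparable to $e^{-2\pi|t|}dt$. Since $\log|g|\le|g|^2/\delta-e^{t^2}/2$, (F4) gives $g=0$ in the strip. By analytic continuation, $f(z,\gamma(z))=0$ away from the poles of $\gamma$.

Choose a rational $w_0>16$ such that $F=f(\cdot,w_0)$ is not identically zero. Then $F$ is bounded on $\R$ and $B(F)\le B(f)$. For $n\in A$, consider the two discs of radius $1/4$ around $n\pm i$. Each contains exactly one pole of $\gamma$, and $|\gamma|\le16$ on its boundary. By the argument principle, $\gamma$ takes the value $w_0$ in each disc. Hence, $F$ has a zero in both.

Let $U$ be the set of $n\in\N$ for which at least one of the two closed discs contains no zero of $F$. Then $U\cap A=\emptyset$, and (F2) yields
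\[
B(f)\ge2\pi D(\N\setminus U)\ge2\pi D(A)\ge x .
\]
If $f$ is computable, then so are the minima of $|F|$ on these discs, uniformly in $n$. Thus $U$ is recursively enumerable, and $B(f)\ge2\pi D(\N\setminus U)\ge y$.
\end{proof}

\section{Signal Design and Oracle Machines}\label{sec:oracle}

An oracle has \emph{PA degree} if it computes a function $g:\N\to\{0,1\}$ with $g(e)\ne\varphi_e(e)$ whenever $\varphi_e(e)$ is defined. The same oracles are obtained if $\{0,1\}$ is replaced by any larger finite set \cite{Jockusch}. They are exactly the oracles that compute an element of every non-empty effectively closed subset of Cantor space. They form a set of measure zero, and some of them are strictly weaker than the halting oracle \cite{JS}.

\begin{theorem}\label{th:oracle}
There is a computable two-channel weight $W_0$ with $\Bi(W_0)\le\pi$ such that the following are equivalent for every oracle $O$.
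\begin{enumerate}
\item The oracle $O$ has PA degree.
\item For every computable weight $W$ on $\R$, with any number of channels, and every $\sigma>\Bi(W)$, the space $\Bs^2_\sigma(W)$ contains a non-zero $O$-computable signal.
\item Some non-zero $O$-computable signal, of any finite bandwidth, is admissible for $W_0$.
\end{enumerate}
In particular, $\Bc(W_0)=\infty$.
\end{theorem}
\begin{proof}
For $e,l\in\N$ and $0\le j<2^e$, consider the distinct points
\[
t(e,j,l)=2(2^e+j)+\frac1{l+2}<2^{e+2}.
\]
Let $A$ consist of all points $t(e,j,\varphi_e(e))$ for which $\varphi_e(e)$ is defined, and put $W_0=W_A$. The gaps of $A$ are at least $1$. By Lemmas \ref{lem:product} and \ref{lem:encode}, $\Bi(W_0)\le\pi$. Hence, the second statement implies the third.

Assume the first statement, and let $\sigma>\Bi(W)$. Some set $\Ps(q,j,N)$ from Lemma \ref{lem:upper} with $q<\sigma$ is non-empty. The space $\Xs(1,q)$ is a computable image of Cantor space, and the preimage of $\Ps(q,j,N)$ is effectively closed. Thus $O$ computes an element of $\Ps(q,j,N)$, which proves the second statement.

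Assume the third statement. By Lemma \ref{lem:encode}, an $O$-computable finite-energy bandlimited signal $F\ne0$ vanishes on $A$. By (F1), there is an integer $L\ge2$ such that, for every $e$, fewer than $L2^e$ zeros of $F$ lie in $|z|\le2^{e+2}$. Given $e$, we can therefore search for $j<2^e$ and $l<L$ with $F(t(e,j,l))\ne0$, and the search succeeds. Let $g(e)$ be the value of $l$ that is found. Then $g$ is $O$-computable, has finite range, and satisfies $g(e)\ne\varphi_e(e)$. Hence, $O$ has PA degree.
\end{proof}

\begin{remark}
A machine that uses random bits produces a non-zero admissible signal for $W_0$ with probability zero. Moreover, the totality oracle considered in \cite{BBM} computes exactly the numbers in $\Sigma_3\cap\Pi_3$ \cite{ZW}. It therefore computes the bandwidth of each computable signal. By Theorem \ref{th:two}, there are computable two-channel weights for which it does not compute $\Bc(W)$.
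\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have studied the least bandwidth that is compatible with finite energy under a computable weight. The questions from the introduction have the following answers.
\begin{enumerate}
\item For scalar signals of one variable, computability costs no bandwidth, even at the optimum. For two channels, it can raise the least bandwidth from $0$ to any number in $\Pi_3\cap[0,\pi]$. It can also exclude every solution of a solvable problem.
\item The bound $\Pi_2$ extends to $\Bc(W)$ for one channel and one variable, and it is sharp there. It fails once a second channel or a second variable is added.
\item For weights on $\R$, the oracles that always close the gap are exactly those of PA degree.
\end{enumerate}
Theorem \ref{th:dense} is an existence statement. Its algorithm needs a rational number $c\in(0,\kappa)$ as advice, and we do not claim that such a number can be found from $W$.

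The closest earlier results are those of \cite{BM21,BBM}. More recently, He, Li, Tan and Yampolsky \cite{HLTY} constructed polynomial-time computable entire functions with uncomputable order, exponent of convergence or deficiency. Matheson and McNicholl \cite{MM} compared the computability of a Blaschke product with that of its zeros. These works concern a single given function. We know of no earlier comparison of the computable and the unrestricted optimum in a bandwidth minimization problem.

Several of our tools come from elsewhere. The ordering theorem, and its use to prove uniqueness, are due to de Branges \cite{deBranges}. The step added here is the effectively closed system $\mathcal S_c$, which turns this uniqueness into computability. The diagonalization in Lemma \ref{lem:set} follows Post's construction of a simple set \cite{Post}. Its outcome parallels a theorem of Hirschfeldt, Jockusch, McNicholl and Schupp \cite{HJMS}, by which the coarse computability bounds of recursively enumerable sets are the numbers in $\Sigma_3\cap[0,1]$. Encoding an enumeration in rapidly decreasing coefficients, as in Lemma \ref{lem:encode}, is a standard device of computable analysis \cite{PR}.

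\begin{thebibliography}{99}
\bibitem{BeMa} A. Beurling, P. Malliavin, On Fourier transforms of measures with compact support, Acta Math. 107 (1962) 291--309.
\bibitem{BBM} H. Boche, Y. N. B\"ock, U. J. M\"onich, On the arithmetic complexity of the bandwidth of bandlimited signals, IEEE Trans. Inf. Theory 69 (1) (2023). Statement numbers refer to the preprint arXiv:2202.11695.
\bibitem{BM21} H. Boche, U. J. M\"onich, Algorithmic computability of the signal bandwidth, IEEE Trans. Inf. Theory 67 (2021).
\bibitem{deBranges} L. de Branges, Hilbert Spaces of Entire Functions, Prentice-Hall, 1968.
\bibitem{HLTY} Q. He, Z. Li, C. Tan, M. Yampolsky, Computability and complexity in value distribution theory, arXiv:2612.45012.
\bibitem{HJMS} D. R. Hirschfeldt, C. G. Jockusch, T. H. McNicholl, P. E. Schupp, Asymptotic density and the coarse computability bound, Computability 5 (2016) 13--27.
\bibitem{Jockusch} C. G. Jockusch, Degrees of functions with no fixed points, in: Logic, Methodology and Philosophy of Science VIII, North-Holland, 1989, 191--201.
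\bibitem{JS} C. G. Jockusch, R. I. Soare, $\Pi^0_1$ classes and degrees of theories, Trans. Amer. Math. Soc. 173 (1972) 33--56.
\bibitem{Koosis} P. Koosis, The Logarithmic Integral I, Cambridge University Press, 1988.
\bibitem{Levin} B. Ya. Levin, Lectures on Entire Functions, American Mathematical Society, 1996.
\bibitem{MM} A. Matheson, T. H. McNicholl, Computable analysis and Blaschke products, Proc. Amer. Math. Soc. 136 (2008) 321--332.
\bibitem{Post} E. L. Post, Recursively enumerable sets of positive integers and their decision problems, Bull. Amer. Math. Soc. 50 (1944) 284--316.
\bibitem{PR} M. B. Pour-El, J. I. Richards, Computability in Analysis and Physics, Springer, 1989.
\bibitem{Titchmarsh} E. C. Titchmarsh, The Theory of Functions, 2nd ed., Oxford University Press, 1939.
\bibitem{Weihrauch} K. Weihrauch, Computable Analysis, Springer, 2000.
\bibitem{ZW} X. Zheng, K. Weihrauch, The arithmetical hierarchy of real numbers, Math. Log. Q. 47 (2001) 51--65.
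\end{thebibliography}
\end{document}
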